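# A Short Proof of Local Convergence for Random-Search Algorithms in Discrete Optimization via Simulation

Claude

*Autonomous unpublished manuscript*

The purpose of this article is to simplify the proof of the local convergence theorem of Hong and Nelson for random search over a finite or countably infinite set of integer vectors. The theorem says that, with probability 1, the sample-best solution is a local minimizer on all but finitely many iterations. Our proof needs strongly consistent sample means, diverging sample sizes, an almost surely finite set of simulated solutions, and the original rules on which solutions are sampled and compared. It consists of one inequality for disjoint events and a deterministic descent argument. Two hypotheses of the original theorem, a finite level set and deterministic bounds on the sampling neighborhoods, turn out to be unnecessary.

Categories and Subject Descriptors: G.1.6 [**Numerical Analysis**]: Optimization; I.6.6 [**Simulation and Modeling**]: Simulation Output Analysis

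General Terms: Algorithms, Theory

Additional Key Words and Phrases: Random search, local convergence, sample-path analysis

## 1. INTRODUCTION

In discrete optimization via simulation (DOvS), one chooses integer decision variables to minimize an expectation that is accessible only through noisy simulation output. When the feasible region is too large to simulate exhaustively, it is common to use random search and to settle for a solution that is no worse than its lattice neighbors (see Fan et al. [2024] for a review).

Hong and Nelson [2006] proved that their COMPASS algorithm finds such solutions with probability 1 (w.p.1). They then extended the guarantee to a whole class of locally convergent random-search (LCRS) algorithms [Hong and Nelson 2007, Theorem 3.4]. Later algorithms in this line include Industrial Strength COMPASS [Xu et al. 2010] and the adaptive hyperbox algorithm [Xu et al. 2013], both designed for finite feasible regions. The only proof of the general theorem known to us is the original one. It passes through three lemmas, the longest of which controls the estimation error over a random set by truncating at a deterministic iteration, splitting each sample mean there, and applying an independence argument and a union bound.

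In this article we prove the same theorem from a subset of its hypotheses, without any of these devices. We make probability statements about one fixed solution at a time. Because the feasible region is countable, these statements hold simultaneously on almost every realization. On such a realization the algorithm eventually behaves as a noise-free descent method on a finite set.

Several of the ingredients are familiar. That neighbors are eventually simulated, that comparisons eventually become correct, and that the true objective value eventually stops increasing are all observations of Hong and Nelson [2007]. Applying the strong law to accumulated sample means is standard for globally convergent random search (e.g., Andradóttir [1999]), and the eventual exactness of sample minimizers over a finite set appears in Kleywegt et al. [2001]. Zhou and Jiang [2026] use eventual monotonicity along sample paths to analyze a nonadaptive search with subgaussian noise. They also point to Devroye [1976] for the idea of controlling averages at all large sample sizes before considering the points that the search selects. Our contribution is the short route from these ideas to the full LCRS theorem, and the weaker hypotheses that result.

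Section 2 recalls the framework, and Section 3 contains the entire convergence proof. In Section 4 we note that the central limit theorem of Hong and Nelson inherits the weaker hypotheses. In Section 5 we show that the remaining finiteness requirement cannot simply be deleted.

## 2. THE LCRS FRAMEWORK

We keep the notation of Hong and Nelson [2007], and also their numbering of conditions and assumptions. The problem is

$$\min_{\mathbf{x}\in\Theta}\ g(\mathbf{x}), \tag{1}$$

where $\Theta$ is a nonempty subset of $\mathbb{Z}^d$ and $g(\mathbf{x})\in\mathbb{R}$ is the expected performance of solution $\mathbf{x}$. Simulating $\mathbf{x}$ reveals successive terms of a random sequence $G_1(\mathbf{x}),G_2(\mathbf{x}),\ldots$. The local neighborhood of $\mathbf{x}$ and the set of local minimizers are

$$\mathcal{LN}(\mathbf{x})=\{\mathbf{y}\in\Theta:\|\mathbf{x}-\mathbf{y}\|\le 1\},\qquad
\mathcal{M}=\{\mathbf{x}\in\Theta: g(\mathbf{x})\le g(\mathbf{y})\text{ for all }\mathbf{y}\in\mathcal{LN}(\mathbf{x})\},$$

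where the norm is Euclidean. Notice that $\mathcal{LN}(\mathbf{x})$ is finite and contains $\mathbf{x}$.

An algorithm is specified by a sampling scheme, which proposes solutions, and an estimation scheme, which distributes the simulation effort. Both may depend on the past.

**The Generic Algorithm**

*Step 0.* Given $\mathbf{x}_0\in\Theta$, set $k=0$, $\widehat{\mathbf{x}}_0^*=\mathbf{x}_0$, $\mathcal{S}_0=\{\mathbf{x}_0\}$ and $\mathcal{E}_0=\emptyset$.

*Step 1.* Increase $k$ by 1. The sampling scheme chooses a set $\mathcal{C}_k\subset\Theta$ and a distribution $F_k$, and uses $F_k$ to draw finitely many solutions from $\mathcal{C}_k$. Call the set of drawn solutions $\mathcal{S}_k$.

*Step 2.* The estimation scheme chooses a set $\mathcal{E}_k\subset\Theta$ and takes zero or more further observations at each of its members. Write $N_k(\mathbf{x})$ for the number of observations taken at $\mathbf{x}$ so far and, if it is positive, $\bar G_k(\mathbf{x})=\sum_{i=1}^{N_k(\mathbf{x})}G_i(\mathbf{x})/N_k(\mathbf{x})$.

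*Step 3.* Take as the sample-best solution $\widehat{\mathbf{x}}_k^*$ any minimizer of $\bar G_k$ over $\mathcal{E}_k$, and return to Step 1.

Put $\mathcal{S}(k)=\bigcup_{i\le k}\mathcal{S}_i$, $\mathcal{E}(k)=\bigcup_{i\le k}\mathcal{E}_i$ and $\mathcal{E}(\infty)=\bigcup_{i\ge 0}\mathcal{E}_i$. For $\mathbf{y}\in\Theta$ and $k\ge1$, let

$$A_k(\mathbf{y})=\{\mathbf{y}\in\mathcal{LN}(\widehat{\mathbf{x}}_{k-1}^*)\setminus\mathcal{E}(k-1)\}$$

be the event that iteration $k$ begins with $\mathbf{y}$ as an unestimated neighbor of the sample-best solution. This event is determined by the history $\mathcal{H}_{k-1}$ of the algorithm through iteration $k-1$.

*Condition 1* (sampling).

(1) There are deterministic finite sets $\mathcal{B}_1\subset\mathcal{B}_2\subset\cdots$ that cover $\Theta$, with $\mathcal{C}_k\subset\mathcal{B}_k$ for every $k$.

(2) There is a constant $\epsilon>0$ such that $\Pr\{\mathbf{y}\in\mathcal{S}_k\mid\mathcal{H}_{k-1}\}\ge\epsilon$ on $A_k(\mathbf{y})$, for all $\mathbf{y}\in\Theta$ and $k\ge1$.

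Hong and Nelson state the second requirement as a bound on the probability under $F_k$. Since $F_k$ is chosen in light of the history, this is the conditional probability written here.

*Condition 2* (estimation).

(1) $\mathcal{E}_k\subset\mathcal{S}(k)$ for every $k\ge1$.

(2) $\{\mathbf{x}_0\}\cup\mathcal{S}_k\cup[\mathcal{LN}(\widehat{\mathbf{x}}_{k-1}^*)\cap\mathcal{E}(k-1)]\subset\mathcal{E}_k$ for every $k\ge1$.

(3) $\min_{\mathbf{x}\in\mathcal{E}_k}N_k(\mathbf{x})$ is positive for every $k\ge1$ and tends to infinity w.p.1.

(4) $\mathcal{E}(\infty)$ is finite w.p.1.

Conditions 1(1) and 2(1) are listed only for comparison with the original theorem. We do not use them.

## 3. LOCAL CONVERGENCE OF LCRS ALGORITHMS

The original theorem makes two assumptions about the problem, of which we need only the second.

*Assumption 1.* For some $\delta_0>0$, only finitely many $\mathbf{x}\in\Theta$ satisfy $g(\mathbf{x})\le g(\mathbf{x}_0)+\delta_0$.

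*Assumption 2.* For each $\mathbf{x}\in\Theta$, the average $r^{-1}\sum_{i=1}^r G_i(\mathbf{x})$ tends to $g(\mathbf{x})$ w.p.1 as $r\to\infty$.

The following lemma is our only probability estimate. It is a form of the usual bound $1/\epsilon$ on the expected number of trials up to a first success.

**LEMMA 3.1.** *Suppose that Conditions 1(2) and 2(2) hold, and let $\mathbf{y}\in\Theta$. Then w.p.1 only finitely many of the events $A_k(\mathbf{y})$ occur.*

**PROOF.** The events $A_k(\mathbf{y})\cap\{\mathbf{y}\in\mathcal{S}_k\}$, $k\ge1$, are disjoint: since $\mathcal{S}_k\subset\mathcal{E}_k$, the $k$th of them implies that $\mathcal{E}_k$ is the first estimation set to contain $\mathbf{y}$. Hence, by Condition 1(2),

$$\epsilon\sum_{k=1}^\infty\Pr\{A_k(\mathbf{y})\}\ \le\ \sum_{k=1}^\infty\Pr\{A_k(\mathbf{y})\text{ and }\mathbf{y}\in\mathcal{S}_k\}\ \le\ 1.$$

The number of events $A_k(\mathbf{y})$ that occur therefore has expectation at most $1/\epsilon$, so it is finite w.p.1. □

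We can now prove the main result, in which "i.o." stands for "infinitely often."

**THEOREM 3.2.** *Apply the generic algorithm to Problem (1). Under Assumption 2, Condition 1(2) and Conditions 2(2)–(4),*

$$\Pr\{\widehat{\mathbf{x}}_k^*\notin\mathcal{M}\text{ i.o.}\}=0.$$

*In particular, this holds under Assumptions 1 and 2 and Conditions 1 and 2, which is Theorem 3.4 of Hong and Nelson [2007].*

**PROOF.** Because $\Theta$ is countable, almost every realization satisfies all of the following: the limit in Assumption 2 and the conclusion of Lemma 3.1 hold at every solution, $\min_{\mathbf{x}\in\mathcal{E}_k}N_k(\mathbf{x})\to\infty$, and $\mathcal{E}(\infty)$ is finite. Fix such a realization. The rest of the argument is deterministic.

For $k\ge2$, the solution $\widehat{\mathbf{x}}_{k-1}^*$ lies in $\mathcal{E}(\infty)$, whose members have finitely many neighbors in total. By Lemma 3.1, once $k$ is large, $A_k(\mathbf{y})$ occurs for none of these neighbors $\mathbf{y}$. Thus $\mathcal{LN}(\widehat{\mathbf{x}}_{k-1}^*)\subset\mathcal{E}(k-1)$, and Condition 2(2) gives

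$$\mathcal{LN}(\widehat{\mathbf{x}}_{k-1}^*)\subset\mathcal{E}_k\quad\text{for all large }k. \tag{2}$$

Choose $\delta>0$ so that distinct values of $g$ on the finite set $\mathcal{E}(\infty)$ differ by more than $2\delta$. By Assumption 2, there is an $r_0$ such that $|r^{-1}\sum_{i=1}^rG_i(\mathbf{x})-g(\mathbf{x})|\le\delta$ for all $r\ge r_0$ and all $\mathbf{x}\in\mathcal{E}(\infty)$. Once $k$ is large, every member of $\mathcal{E}_k$ has at least $r_0$ observations. Then $g(\mathbf{y})<g(\mathbf{x})$ implies $\bar G_k(\mathbf{y})<\bar G_k(\mathbf{x})$ for $\mathbf{x},\mathbf{y}\in\mathcal{E}_k$, so $\widehat{\mathbf{x}}_k^*$ minimizes $g$ over $\mathcal{E}_k$. Together with (2), this shows that for all large $k$,

$$g(\widehat{\mathbf{x}}_k^*)\ \le\ \min_{\mathbf{y}\in\mathcal{LN}(\widehat{\mathbf{x}}_{k-1}^*)}g(\mathbf{y})\ \le\ g(\widehat{\mathbf{x}}_{k-1}^*), \tag{3}$$

and the second inequality is strict whenever $\widehat{\mathbf{x}}_{k-1}^*\notin\mathcal{M}$.

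The sequence $g(\widehat{\mathbf{x}}_k^*)$ takes finitely many values and is eventually nonincreasing, so it decreases strictly only finitely often. Hence $\widehat{\mathbf{x}}_{k-1}^*\in\mathcal{M}$ for all large $k$. □

*Remarks.*

(1) The quantities $\delta$ and $r_0$, and the meaning of "large $k$," depend on the realization. Since the error bound covers every sample size $r\ge r_0$, it does not matter how $\mathcal{E}_k$ and $N_k(\mathbf{x})$ depend on the data. No independence is used among the observations, either at one solution or across solutions. Steady-state output, common random numbers, adaptive allocation and arbitrary tie-breaking are therefore all covered.

(2) In the proof of Hong and Nelson [2007], the sets $\mathcal{B}_k$ supply a deterministic index set for the union bound in their Lemma 3.2. The countable set $\Theta$ already serves this purpose, because the events being discarded have probability zero. Assumption 1 confines the iterates to a finite set in their Lemma 3.3 and Theorem 3.4, which Condition 2(4) already does. Finally, (2) holds on every late iteration, so no passage to subsequences is needed.

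(3) We did not use the clause $\mathbf{x}_0\in\mathcal{E}_k$ of Condition 2(2). It may be replaced by $\mathcal{E}_k\ne\emptyset$, so an algorithm that meets the other hypotheses need not keep simulating its starting solution.

## 4. ASYMPTOTIC NORMALITY OF LCRS ALGORITHMS

Hong and Nelson [2007, Theorem 4.1], following Andradóttir [1999], deduce a central limit theorem from local convergence. Their deduction is already short. We include it to show that Assumption 1 and Condition 1(1) are not needed here either.

*Assumption 3.* At each $\mathbf{x}\in\Theta$, the observations $G_i(\mathbf{x})$ are independent and identically distributed (i.i.d.) with mean $g(\mathbf{x})$ and finite variance $\sigma^2(\mathbf{x})$.

*Assumption 4.* The set $\mathcal{M}$ consists of a single solution $\mathbf{x}^*$.

Write $\Rightarrow$ for convergence in distribution. We use the random index central limit theorem (see Durrett [1995]) in the following form. Let $X_1,X_2,\ldots$ be i.i.d. with mean 0 and variance $\sigma^2<\infty$, and let $\nu_k$ be positive integer-valued random variables such that $\nu_k/c_k\to1$ in probability for some constants $c_k\to\infty$. Then $\nu_k^{-1/2}\sum_{i=1}^{\nu_k}X_i\Rightarrow\sigma N(0,1)$.

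**THEOREM 4.1.** *Apply the generic algorithm to Problem (1) under Assumptions 3 and 4, Condition 1(2) and Conditions 2(2)–(4). If $N_k(\widehat{\mathbf{x}}_k^*)/c_k\to1$ in probability for some constants $c_k$, then*

$$\sqrt{N_k(\widehat{\mathbf{x}}_k^*)}\,\bigl[\bar G_k(\widehat{\mathbf{x}}_k^*)-g(\mathbf{x}^*)\bigr]\ \Rightarrow\ \sigma(\mathbf{x}^*)N(0,1). \tag{4}$$

**PROOF.** Put $\nu_k=N_k(\widehat{\mathbf{x}}_k^*)$ and $X_i=G_i(\mathbf{x}^*)-g(\mathbf{x}^*)$. Condition 2(3) gives $\nu_k\to\infty$ w.p.1, which forces $c_k\to\infty$. Assumption 2 holds by the strong law of large numbers, so Theorem 3.2 applies. Thus, w.p.1, for all large $k$ we have $\widehat{\mathbf{x}}_k^*=\mathbf{x}^*$, and the left side of (4) equals $\nu_k^{-1/2}\sum_{i=1}^{\nu_k}X_i$. The two sequences therefore have the same limit in distribution, which the random index central limit theorem identifies. □

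## 5. THE FINITENESS REQUIREMENT WHEN Θ IS COUNTABLY INFINITE

Condition 2(4) is automatic when $\Theta$ is finite, and Hong and Nelson [2007, Section 5] discuss how to enforce it otherwise. Assumption 1, the sets $\mathcal{B}_k$ and the clause $\mathbf{x}_0\in\mathcal{E}_k$ remain useful for that separate task. The following example shows that they cannot by themselves take the place of Condition 2(4).

Let $\Theta=\{0,1,2,\ldots\}$ and $x_0=0$. Let all observations be independent, with

$$G_i(x)=\begin{cases}(x+1)2^x-1&\text{with probability }2^{-x},\\ -1&\text{otherwise.}\end{cases}$$

Then $G_i(0)=0$, $g(x)=x$ and $\mathcal{M}=\{0\}$, and Assumptions 1–4 hold. On iteration $k$, toss an independent fair coin. On heads sample the solution $k$, and on tails sample one solution uniformly from $\mathcal{LN}(\widehat{x}_{k-1}^*)$. Take $\mathcal{E}_k=\mathcal{S}(k)$ and bring each of its members up to $k$ observations. Condition 1 holds with $\mathcal{B}_k=\{0,\ldots,k\}$ and $\epsilon=1/6$, and Conditions 2(1)–(3) hold as well.

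The probability that $G_1(k),\ldots,G_k(k)$ are not all equal to $-1$ is at most $k2^{-k}$, which is summable. By the first Borel–Cantelli lemma, w.p.1 every sufficiently late iteration with heads has $\bar G_k(k)=-1<0=\bar G_k(0)$. Since heads occurs infinitely often w.p.1, we conclude that $\Pr\{\widehat{x}_k^*\notin\mathcal{M}\text{ i.o.}\}=1$.
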